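\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amssymb,amsmath}
\numberwithin{equation}{section}

\begin{document}

\title{Irredundant sets and the minimum reach of nonlinear codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Minimum reach of nonlinear codes}
\institute{}
\maketitle

\begin{abstract}
The reach of a set of positions in a code consists of the other positions that it determines. If the positions of a $q$-ary code are pairwise distinct, a set of size $w$ reaches at most $q^w$ positions in the linear case, but can reach about $q^{q^w}$ in general. We ask whether this gap persists for the \emph{smallest} reach of an irredundant set, that is, a set in which no position is determined by the rest. For fixed $q$, we show that every code with $n$ distinct positions has an irredundant set of size $(1-o(1))\log_q n$. We deduce that if such a code has irredundant sets of size $w$, then one of them reaches at most $q^{w+o(w)}$ positions. The leading constant and the exponent are optimal. Finally, for codes with no constant position and no two positions determining each other, we show that exceeding the Sauer--Shelah or Karpovsky--Milman bound forces a shattered set with empty reach.

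\vspace{0.1in}\noindent\textbf{\em Key words:} Nonlinear codes, reach, irredundant sets, star number, shattering, independent flats.
\end{abstract}

\section{Introduction}\label{intro}
Distance bounds for locally recoverable codes are usually proved by fixing a few symbols and counting the symbols that become fixed with them~\cite{gop,for}. In his study of partial locality, Ganesan~\cite{gan} calls the positions determined by a set its \emph{reach}. He bounds the reach of $w$ positions by $q^w$ for linear codes and by $q^{q^w}$ for general codes. These estimates count functions, so they apply when no position is repeated, and both are essentially attained. It is natural to ask whether a nonlinear code can have a doubly exponential reach at \emph{every} set of $w$ positions none of which is redundant. We show that it cannot: for the smallest reach, the linear estimate has the correct exponent for all codes over a fixed alphabet.

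In Section~\ref{sec_irr}, we use a recursion to prove that a code with $n$ distinct positions has an irredundant set of size $(1-o(1))\log_q n$ (Theorem~\ref{thm_irr}). The best earlier estimate that we know of has order $\log n/\log\log n$. In Section~\ref{sec_min}, we deduce the bound on the smallest reach (Theorem~\ref{thm_min}). In Section~\ref{sec_empty}, we estimate the code size that forces the smallest reach to be zero, when constant and mutually determining positions are excluded (Theorem~\ref{thm_empty}).

\section{Irredundant sets of positions}\label{sec_irr}
Let $\mathcal A$ be an alphabet of size $q\ge2$. A \emph{code} of length $n$ is any nonempty set $\mathcal C\subseteq\mathcal A^n$. Logarithms and entropies are to base $q$ unless another base is shown. A position $j$ is \emph{determined} by a set $\mathcal U$ of positions if any two codewords that agree on $\mathcal U$ also agree at $j$. As in~\cite{gan}, the \emph{reach} $\mathcal F_{\mathcal U}$ is the set of positions outside $\mathcal U$ that are determined by $\mathcal U$. We say that $\mathcal C$ has \emph{distinct positions} if the $n$ maps $\mathbf c\mapsto c_j$ from $\mathcal C$ to $\mathcal A$ are distinct.

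\begin{definition}
A set $\mathcal U$ of positions is irredundant if no $j\in\mathcal U$ is determined by $\mathcal U\setminus\{j\}$. The largest size of an irredundant set is denoted by $b(\mathcal C)$.
\end{definition}

Subsets of irredundant sets are irredundant. If the positions of an irredundant set $\mathcal U$ are revealed one at a time, each strictly refines the partition of $\mathcal C$ given by the earlier ones. So the restriction of the code to $\mathcal U$ satisfies
\begin{equation}\label{patterns}
\#\mathcal C|_{\mathcal U}\ge\#\mathcal U+1.
\end{equation}

For a linear code, $b(\mathcal C)$ is the dimension, so distinct positions force $b(\mathcal C)\ge\log n$. For a general code, the same count gives only $\log\log n$. As an example, consider the \emph{long code} $\mathcal L_M$. Its positions are all $q^M$ maps $f:\{1,\ldots,M\}\to\mathcal A$, and its $i$th codeword has the symbol $f(i)$ at position $f$. If $M=q^w$, then a suitable irredundant set of $w=\log\log n$ positions determines all the others. Thus irredundant sets cannot simply be grown greedily.

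Better bounds follow from results on unavoidable submatrices. Balogh and Bollob\'as~\cite{bb} showed that a binary matrix with enough distinct columns contains, up to reordering, a $k\times k$ identity, complemented identity or triangular matrix. Each of these yields an irredundant set of size $k-1$. Anstee and Lu~\cite{al} proved a version for any fixed alphabet with $2^{O(k^2)}$ columns, which gives $b(\mathcal C)=\Omega(\sqrt{\log n})$. The recent paper~\cite{sst} reduces the number of columns in the binary case to $k^{O(k)}$, which gives $b(\mathcal C)=\Omega(\log n/\log\log n)$, and also treats larger alphabets. Since $k^{\Omega(k)}$ columns are necessary (see~\cite{bb,al}), a single such submatrix cannot give more.

Let $N_q(w)$ be the supremum of the lengths of $q$-ary codes with distinct positions and $b(\mathcal C)\le w$.

\begin{theorem}\label{thm_irr}
For fixed $q\ge2$ and $w\to\infty$,
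\begin{equation}\label{n_est}
q^{w+1}\le N_q(w)\le q^{w+o(w)}.
\end{equation}
Consequently, for every $\epsilon>0$ and all $n\ge n_0(q,\epsilon)$, every $q$-ary code of length $n$ with distinct positions has an irredundant set of size at least $(1-\epsilon)\log_q n$.
\end{theorem}

We do not determine the order of the $o(w)$ term. In the proof, we regard the positions as functions on the codewords. We find several large families of these functions whose irredundant sets can be combined, so that one family has only small irredundant sets, and we recurse into that family. The first step reduces the logarithm of the number of functions by at most about $w$. All later steps together cost an arbitrarily small multiple of $w$.

We use the star number of Hanneke and Yang~\cite{hy}. Its relation to identifying sets in Lemma~\ref{lem_trace} and the leave-one-out estimate in Lemma~\ref{lem_split} are known in the binary case~\cite{hy,han}, and we include their short proofs. The minimax theorem and entropy were combined earlier by Brakensiek and Guruswami~\cite{bg}, for a related notion of non-redundancy in code sparsification.

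\subsubsection*{Proof of Theorem~\ref{thm_irr}}
By~(\ref{patterns}) we have $b(\mathcal L_{w+1})\le w$, which is the lower bound.

For the upper bound we work with \emph{triples} $T=(G,X,\Pi)$. Here $X$ is a finite set, possibly empty, $G$ is a nonempty set of maps $X\to\mathcal A$, and $\Pi$ is a partition of $X$. For $Y\subseteq X$, we write $G|_Y$ for the set of restrictions to $Y$ of members of $G$.

A set $I\subseteq G$ is \emph{$\Pi$-irredundant} if every $f\in I$ has a \emph{witness}. This is a pair $x,y$ in one block of $\Pi$ such that $f(x)\ne f(y)$, while $g(x)=g(y)$ for all $g\in I\setminus\{f\}$. For $x\in R\subseteq X$, a function $f\in G$ is \emph{flippable at $x$ in $R$} if some $g\in G$ differs from $f$ at $x$ and agrees with $f$ on $R\setminus\{x\}$. The set $R$ is a \emph{star} if a single $f\in G$ is flippable in $R$ at every point of $R$. We attach four numbers to $T$:
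\begin{itemize}
\item $\ell=\ell(T):=\log\#G$;
\item $a=a(T)$, the number of blocks of $\Pi$;
\item $b=b(T)$, the largest size of a $\Pi$-irredundant set;
\item $\sigma=\sigma(T)$, the largest size of a star.
\end{itemize}
Neither $\ell$ nor $\sigma$ increases when we pass to a triple $(G',X',\Pi')$ with $X'\subseteq X$ and $G'\subseteq G|_{X'}$.

\begin{lemma}\label{lem_flip}
Let $R\subseteq X$ and $f_1,\ldots,f_B\in G$. Let $R'$ be the set of points of $R$ at which at least one $f_i$ is flippable in $R$. Then $\#R'\le b+aq^B$. In particular, $\sigma\le b+aq$.
\end{lemma}

\begin{proof}
Divide $R'$ into at most $aq^B$ classes, according to the block of $\Pi$ and the values of $f_1,\ldots,f_B$. Choose a representative in each nonempty class, and let $x^*$ denote the representative of the class of $x$. Let $R''$ consist of the points of $R'$ that are not representatives.

For each $x\in R''$, choose $g_x\in G$ whose restriction to $R$ differs from that of some $f_i$ exactly at $x$. Since $f_i(x)=f_i(x^*)$, we have $g_x(x)\ne g_x(x^*)$. If $y\in R''\setminus\{x\}$, then $y\notin\{x,x^*\}$. So $g_y$ agrees with one of $f_1,\ldots,f_B$ at both $x$ and $x^*$, and hence $g_y(x)=g_y(x^*)$. The functions $g_x$ are therefore distinct and form a $\Pi$-irredundant set, which gives $\#R''\le b$.\qed
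\end{proof}

We need two estimates for the number of restrictions to a small set. The second is responsible for the sharp constant in the theorem.

\begin{lemma}\label{lem_trace}
Let $s\ge1$ be an integer and let $Y\subseteq X$ have at most $s$ points. Then
\begin{equation}\label{trace_one}
\#G|_Y\le\sum_{i=0}^{\sigma}\binom si q^i.
\end{equation}
Moreover, for every $0<\delta\le1$ and every integer $B\ge1$,
\begin{equation}\label{trace_two}
\log\#G|_Y\le\delta s+\frac{b+aq^B}{1-e^{-\delta B}}.
\end{equation}
\end{lemma}

\begin{proof}
For $f\in G|_Y$, choose an inclusion-minimal set $R\subseteq Y$ on which no other member of $G|_Y$ agrees with $f$. For each $x\in R$, some other member agrees with $f$ on $R\setminus\{x\}$, and it must differ from $f$ at $x$. So $R$ is a star. The pair $(R,f|_R)$ identifies $f$, and~(\ref{trace_one}) follows.

Now let $f$ be uniformly distributed on $G|_Y$, and choose $R\subseteq Y$ maximizing $H(f|_R)-\delta\,\#R$, where $H$ denotes entropy. Comparing $R$ with $Y$ gives
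\begin{equation}\label{r_large}
\log\#G|_Y-\delta s\le H(f|_R)\le\#R.
\end{equation}
Comparing $R$ with $R\setminus\{x\}$ gives $H(f(x)\mid f|_{R\setminus\{x\}})\ge\delta$ for every $x\in R$. Given the values of $f$ on $R\setminus\{x\}$, the entropy of $f(x)$ is at most one, and it is zero unless $f$ is flippable at $x$ in $R$. Hence $f$ is flippable at $x$ with probability at least $\delta$.

Take $B$ independent copies of $f$ and extend them to members of $G$. The expected number of points of $R$ at which some copy is flippable is at least $(1-e^{-\delta B})\#R$. By Lemma~\ref{lem_flip}, this number never exceeds $b+aq^B$. Combining this with~(\ref{r_large}) gives~(\ref{trace_two}).\qed
\end{proof}

The next lemma is the recursive step.

\begin{lemma}\label{lem_split}
Let $p\ge2$ and $s\ge1$ be integers, and put
\[
h:=\max_{Y\subseteq X,\ \#Y\le s}\log\#G|_Y,\qquad \eta:=\frac{2p^2\sigma}{s}.
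\]
There is a triple $T'=(G',X',\Pi')$ with $X'\subseteq X$ and $G'\subseteq G|_{X'}$ such that
\begin{equation}\label{step}
b(T')\le\frac bp,\qquad a(T')\le aq^{p-1},\qquad \ell(T')\ge\ell-\eta\ell-h-2.
\end{equation}
\end{lemma}

\begin{proof}
If $\ell\le h+2$, take $X'=\emptyset$. Assume therefore that $\ell>h+2$, so that $X\ne\emptyset$ and $\sigma\ge1$. Call $K\subseteq G$ \emph{large} if $\log\#K\ge\ell-h-2$. Let $D(K)$ be the set of points at which the members of $K$ do not all agree.

We first show that for every probability measure $\nu$ on $X$ there is a large $K$ with
\begin{equation}\label{disagree}
\nu(D(K))\le 2\sigma/s.
\end{equation}
Choose $x_1,\ldots,x_{s+1}$ according to $\nu$ and choose $f$ uniformly from $G$, all independently. Let $K$ consist of the members of $G$ that agree with $f$ at $x_1,\ldots,x_s$. Call an index $i\le s+1$ \emph{essential} if some $g\in G$ differs from $f$ at $x_i$ and agrees with $f$ at every $x_j$ with $j\ne i$. The points with essential indices are distinct and form a star, so there are at most $\sigma$ of them. By symmetry,
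\[
\mathbb E\,\nu(D(K))=\mathbb P(s+1\text{ is essential})\le\frac{\sigma}{s+1}.
\]
Thus~(\ref{disagree}) fails with probability at most $1/2$. Also, the values at $x_1,\ldots,x_s$ divide $G$ into at most $q^h$ classes. So the probability that $f$ lies in a class that is not large is at most $q^h q^{\ell-h-2}/q^{\ell}\le1/4$. Some outcome therefore gives a large $K$ satisfying~(\ref{disagree}).

By the minimax theorem for finite zero-sum games, there is now a distribution on large sets $K$ such that $\mathbb P(x\in D(K))\le2\sigma/s$ for every $x\in X$. Draw $K_1,\ldots,K_p$ independently from this distribution and set
\[
X_i:=X\setminus\bigcup_{j\ne i}D(K_j).
\]
The set $X_i$ is independent of $K_i$ and contains any given point with probability at least $1-2p\sigma/s$.

We next use the chain rule argument for Shearer's inequality~\cite{cgfs}. Order $X$, fix $K_i$, and let $g$ be uniform on $K_i$. For each fixed $Y\subseteq X$,
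\[
\log\#K_i|_Y\ge H(g|_Y)\ge\sum_{x\in Y}H\bigl(g(x)\mid g(y):y\in X,\ y<x\bigr).
\]
The same sum taken over all $x\in X$ equals $\log\#K_i>0$. Putting $Y=X_i$ and averaging, we see that the nonnegative random variable
\[
Z_i:=1-\frac{\log\#K_i|_{X_i}}{\log\#K_i}
\]
has mean at most $2p\sigma/s$. Fix an outcome with $Z_1+\cdots+Z_p\le\eta$. For every $i$ we then have
\begin{equation}\label{rich}
\log\#K_i|_{X_i}\ge\log\#K_i-\eta\ell\ge\ell-\eta\ell-h-2.
\end{equation}

For $j\ne i$, all members of $K_j$ have the same restriction to $X_i$. Partition $X_i$ according to the block of $\Pi$ and the values of these $p-1$ common restrictions. The resulting partition $\Pi_i$ has at most $aq^{p-1}$ blocks. Let $T_i:=(K_i|_{X_i},X_i,\Pi_i)$. Lift a largest $\Pi_i$-irredundant set of $T_i$ to a set $I_i\subseteq K_i$ of size $b(T_i)$.

A witness for a member of $I_i$ lies in one block of $\Pi_i$, and every member of every $K_j$ with $j\ne i$ is constant on that block. Hence the sets $I_i$ are disjoint and their union is $\Pi$-irredundant. So $\sum_i b(T_i)\le b$, and some $i$ has $b(T_i)\le b/p$. By~(\ref{rich}), the triple $T'=T_i$ satisfies~(\ref{step}).\qed
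\end{proof}

We now run the recursion. Fix an integer $p\ge5$. The asymptotic terms below refer to $w\to\infty$. They may depend on $p$ and $q$, but not on the code.

Let $\mathcal C$ have $n$ distinct positions and $b(\mathcal C)\le w$. Let $T_0$ consist of the $n$ coordinate maps, the set $X=\mathcal C$ and the partition with one block. Then $\ell(T_0)=\log n$ and $b(T_0)=b(\mathcal C)$. Put
\[
s:=p^3w,\qquad J:=\lfloor\log_p w\rfloor+1,
\]
and apply Lemma~\ref{lem_split} repeatedly to obtain $T_1,\ldots,T_J$. Write $\ell_j,a_j,b_j,\sigma_j,h_j,\eta_j$ for the quantities belonging to $T_j$. Then $b_j\le wp^{-j}$ and $a_j\le q^{pj}$. Summing the last inequality of~(\ref{step}) and using $\ell_j\le\ell_0$, we get
\begin{equation}\label{telescope}
\Bigl(1-\sum_{j<J}\eta_j\Bigr)\log n\le\ell_J+\sum_{j<J}(h_j+2).
\end{equation}

To estimate these terms, we first bound the star numbers. Let $j_0:=\lfloor(\log w)/(2p)\rfloor$ and $E:=wp^{-j_0}+q\sqrt w$. Then $E=O(w^{1-\gamma})$ for some $\gamma=\gamma(p,q)>0$. For $j\le j_0$, Lemma~\ref{lem_flip} gives $\sigma_j\le wp^{-j}+q\sqrt w$. For $j>j_0$, monotonicity gives $\sigma_j\le\sigma_{j_0}\le E$. Thus
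\begin{equation}\label{star_est}
\sigma_j\le u_j:=wp^{-j}+E\qquad(0\le j\le J).
\end{equation}
In particular,
\begin{equation}\label{eta_est}
\sum_{j<J}\eta_j\le\frac{2p^2(2w+JE)}{p^3w}=\frac4p+o(1).
\end{equation}

For the first step of the recursion, we use~(\ref{trace_two}) with $B=\lfloor\frac12\log w\rfloor$ and $\delta=B^{-1/2}$. Since $a_0=1$, $q^B\le\sqrt w$, $\delta\to0$ and $\delta B\to\infty$, this gives $h_0\le w+o(w)$.

For the later steps, we use~(\ref{trace_one}). If $w$ is large, then $1\le u_j\le s$, and so
\[
\sum_{i\le\sigma_j}\binom si q^i\le\Bigl(\frac{qs}{u_j}\Bigr)^{u_j}\sum_{i=0}^s\binom si\Bigl(\frac{u_j}{s}\Bigr)^i\le\Bigl(\frac{eqs}{u_j}\Bigr)^{u_j}.
\]
Hence $h_j\le wp^{-j}\log(eqp^{j+3})+E\log(eqs)$. Adding these estimates gives
\begin{equation}\label{h_est}
\sum_{j<J}(h_j+2)\le(1+\beta_p)w+o(w),\qquad\beta_p:=\sum_{j\ge1}p^{-j}\log(eqp^{j+3}).
\end{equation}

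It remains to bound $\ell_J$. Since $b_J\le wp^{-J}<1$, no single function of $T_J$ has a witness. So every function of $T_J$ is constant on each block, and is identified by its values on a set containing one point from each block. This set has at most $q^{pJ}$ points. Applying~(\ref{trace_one}) to it and using~(\ref{star_est}), we obtain
\begin{equation}\label{last_est}
\ell_J\le\sigma_J\log(1+q^{pJ+1})\le(1+E)(pJ+2)=o(w).
\end{equation}

Substituting~(\ref{eta_est}), (\ref{h_est}) and~(\ref{last_est}) into~(\ref{telescope}) shows that
\[
\limsup_{w\to\infty}\frac{\log N_q(w)}{w}\le\frac{1+\beta_p}{1-4/p}.
\]
The right side tends to $1$ as $p\to\infty$, which proves~(\ref{n_est}). For the last assertion of the theorem, we may assume $\epsilon<1$. With $w=\lfloor(1-\epsilon)\log n\rfloor$, we have $N_q(w)<n$ for large $n$, and so $b(\mathcal C)>w$.\qed

\section{Minimum reach}\label{sec_min}
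The quantity considered in~\cite{gan} is the largest reach $L(w,\mathcal C)$ of a set of $w$ positions. Here we study its counterpart
\begin{equation}
\lambda(w,\mathcal C):=\min\{\#\mathcal F_{\mathcal U}:\ \mathcal U\text{ irredundant},\ \#\mathcal U=w\},
\end{equation}
defined for $w\le b(\mathcal C)$. Irredundancy prevents $\mathcal U$ from being a smaller set padded with positions from its own reach.

Let $\Lambda_q(w)$ be the supremum of $\lambda(w,\mathcal C)$ over all $q$-ary codes with distinct positions and $b(\mathcal C)\ge w$. There is no restriction on the length or the size of the code.

\begin{theorem}\label{thm_min}
For $w\ge q\ge2$,
\begin{equation}\label{lambda_est}
q^{w+1}\le\Lambda_q(w)+w\le\binom{q+1}{2}N_q(w-1).
\end{equation}
Hence $\Lambda_q(w)=q^{w+o(w)}$ for fixed $q$ and $w\to\infty$.
\end{theorem}

In contrast, the long code has $L(w,\mathcal L_M)=q^{q^w}-w$ whenever $M\ge q^w$. So nonlinearity adds an exponential to the largest reach, but at most a factor $q^{o(w)}$ to the bound for the smallest.

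\subsubsection*{Proof of Theorem~\ref{thm_min}}
Write $\overline{\mathcal U}:=\mathcal U\cup\mathcal F_{\mathcal U}$. In $\mathcal L_M$ with $M\ge w+1$, the indicator functions of $w$ points form an irredundant set. By~(\ref{patterns}), any irredundant set $\mathcal U$ of size $w$ divides the codewords into at least $w+1$ classes. Every map that is constant on these classes belongs to $\overline{\mathcal U}$, so $\#\overline{\mathcal U}\ge q^{w+1}$. This is the lower bound.

For the upper bound, let $\mathcal U$ attain $\lambda(w,\mathcal C)$. By~(\ref{patterns}), there are $q+1$ codewords with pairwise different restrictions to $\mathcal U$. For two of them, $\mathbf x$ and $\mathbf y$, let
\[
\mathcal H_{\mathbf x\mathbf y}:=\{j\in\overline{\mathcal U}:x_j=y_j\}.
\]
Each of these $\binom{q+1}{2}$ sets is a proper subset of $\overline{\mathcal U}$. Together they cover $\overline{\mathcal U}$, since two of the $q+1$ codewords share a symbol at any given position.

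Suppose that $\mathcal V\subseteq\mathcal H_{\mathbf x\mathbf y}$ is irredundant and has size $w$. A position determined by $\mathcal V$ is determined by $\mathcal U$, and $\mathbf x$ and $\mathbf y$ agree at that position. So $\overline{\mathcal V}\subseteq\mathcal H_{\mathbf x\mathbf y}$, which contradicts the choice of $\mathcal U$. The restriction of $\mathcal C$ to $\mathcal H_{\mathbf x\mathbf y}$ therefore has distinct positions and no irredundant set of size $w$. Hence $\#\mathcal H_{\mathbf x\mathbf y}\le N_q(w-1)$. This proves~(\ref{lambda_est}), and the last assertion follows from Theorem~\ref{thm_irr}.\qed

\section{Sets with empty reach}\label{sec_empty}
Call a code \emph{simple} if no position is constant and no two positions determine each other. In a linear code, an irredundant set with empty reach is an independent flat of the associated matroid. Nelson and Norin~\cite{nn} proved that a simple matroid of rank $k$ with no independent flat of size $t+1$ has at least as many elements as a direct sum of $t$ binary projective geometries whose ranks sum to $k$ and differ by at most one. In particular, a simple $q$-ary linear code with no such set has at most $(1+n/t)^{t\log_2q}$ codewords.

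We now consider the same question without linearity. A set $\mathcal U$ is \emph{shattered} if $\mathcal C|_{\mathcal U}=\mathcal A^{\mathcal U}$. Such a set is irredundant. Put
\begin{equation}
V_q(n,t):=\sum_{i=0}^{t}\binom ni(q-1)^{n-i}.
\end{equation}
A code with more than $V_q(n,t)$ words shatters some set of size $t+1$. This is due to Sauer~\cite{sau} and Shelah~\cite{she} for $q=2$, and to Karpovsky and Milman~\cite{km} in general. For simple codes, the same size suffices to make the reach empty as well.

\begin{theorem}\label{thm_empty}
Let $q\ge2$ and $t\ge1$. Every simple $q$-ary code of length $n$ with more than $V_q(n,t)$ codewords has a shattered set of size $t+1$ with empty reach.

Conversely, for $t\ge2$ and all $n\ge n_0(q,t)$, there is a simple $q$-ary code of length $n$ with at least $V_q(n,t)/(eq^4)$ codewords in which every irredundant set of size $t+1$ has nonempty reach.
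\end{theorem}

The case $q=2$, $t=1$ is a statement of Sylvester--Gallai type: if any two positions of a simple binary code determine a third, then the code has at most $n+1$ words. Simplex codes attain this bound. On the other hand, the linear bound does not extend to all codes. For $q=2$ and large $n$, the codes of Theorem~\ref{thm_empty} exceed it by a factor of order $t^t/t!$ when $t$ is large. For $q\ge3$, they are exponentially large in $n$.

The first part of the proof uses the standard monomial approach to shattering; see~\cite{ars,heg}.

\subsubsection*{Proof of Theorem~\ref{thm_empty}}
Identify $\mathcal A$ with $\{0,1,\ldots,q-1\}\subseteq\mathbb R$. Order the monomials in $x_1,\ldots,x_n$ first by total degree and then lexicographically. Call a monomial \emph{standard} if it is not the leading monomial of a real polynomial vanishing on $\mathcal C$. The standard monomials form a basis of the real functions on $\mathcal C$, so there are $\#\mathcal C$ of them. Every divisor of a standard monomial is standard. Since $\prod_{\alpha\in\mathcal A}(x_i-\alpha)$ vanishes on $\mathcal C$, all exponents in a standard monomial are at most $q-1$.

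Among monomials with all exponents at most $q-1$, exactly $V_q(n,t)$ have at most $t$ exponents equal to $q-1$. So there is a set $\mathcal U$ of size $t+1$ for which $m:=\prod_{i\in\mathcal U}x_i^{q-1}$ is standard. If some element of $\mathcal A^{\mathcal U}$ were missing from $\mathcal C|_{\mathcal U}$, its Lagrange indicator polynomial would vanish on $\mathcal C$ and have leading monomial $m$. Hence $\mathcal U$ is shattered.

Suppose that $j\in\mathcal F_{\mathcal U}$. By interpolation, $c_j=g(c_i:i\in\mathcal U)$ on $\mathcal C$ for a polynomial $g$ of degree at most $q-1$ in each variable. If $g$ had total degree at least two, then the leading monomial of $g-x_j$ would be a monomial of $g$ and would divide $m$. This is impossible, so $g$ is affine.

As $\mathcal U$ is shattered, $g$ maps $\mathcal A^{\mathcal U}$ into $\mathcal A$. The sum of two sets of $q$ real numbers has at least $2q-1>q$ elements, so at most one variable has a nonzero coefficient in $g$. Then either position $j$ is constant, or $j$ and some position in $\mathcal U$ determine each other. Both cases are excluded in a simple code, and so $\mathcal F_{\mathcal U}=\emptyset$.

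We turn to the constructions. If $\mathcal U$ is irredundant and has empty reach, then every subset of $\mathcal U$ has empty reach. We show in each construction that this forces $\#\mathcal U\le t$. Let $\mathcal B(n',r)$ be the set of words in $\mathcal A^{n'}$ with at most $r$ zeros, so that $\#\mathcal B(n',r)=V_q(n',r)$. We also use the facts that $(1-1/t)^{t-1}>1/e$ and that, for fixed $q$ and $t$,
\[
V_q(n,t)=(1+o(1))\frac{n^t}{t!}(q-1)^{n-t}.
\]

First let $q=2$. Choose $d$ with $n/(2t)<2^d\le n/t$, and put $n_2=2^d-1$ and $n_1=n-n_2$. Let $\mathcal S$ be the binary simplex code of length $n_2$, and let $z$ be one of its positions. The code consists of the words $(\mathbf u,\mathbf v)$ with $\mathbf v\in\mathcal S$, where $\mathbf u\in\mathcal B(n_1,t-1)$ if $v_z=0$, and $\mathbf u=\mathbf 0$ if $v_z=1$.

Any two positions of the first block take the values $11$, $10$ and $01$ while $\mathbf v=\mathbf 0$. The positions of the second block are distinct nonzero linear forms. So the code is simple. Any $t$ positions of the first block determine $z$, since $v_z=1$ exactly when they all vanish. Any two positions of the second block determine a third. Hence $\#\mathcal U\le(t-1)+1$. The code has at least
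\[
2^{d-1}\binom{n_1}{t-1}\ge\frac{V_2(n,t)}{4e}
\]
words when $n$ is large.

Now let $q\ge3$. Put $n_2=\lfloor n/t\rfloor$, $n_1=n-n_2-4$, $r_1=t-1$ and $r_2=1$. The positions form two blocks of lengths $n_1$ and $n_2$, followed by four positions $z_1,y_1,z_2,y_2$. Writing $\alpha^{n_i}$ for a constant word, we take the codewords
\begin{align*}
&(\mathbf u_1,\mathbf u_2;\,0,0,0,0), &&\mathbf u_i\in\mathcal B(n_i,r_i),\\
&(0^{n_1},\alpha^{n_2};\,1,\alpha,0,0)\ \text{ and }\ (\alpha^{n_1},0^{n_2};\,0,0,1,\alpha), &&\alpha\in\{1,2\}.
\end{align*}
On the words of the first line, any two block positions take all values in $\{1,2\}^2$, while the last four positions vanish. Those four positions induce four different nontrivial partitions of the code. So the code is simple.

Position $y_i$ determines $z_i$, so $y_i\notin\mathcal U$. Any $r_i+1$ positions of block $i$ determine $z_i$. Also, $z_{3-i}$ together with any one position of block $i$ determines $y_{3-i}$. Since $r_i\ge1$, it follows that $\mathcal U$ contains at most $r_i$ elements of the union of block $i$ and $\{z_{3-i}\}$. Hence $\#\mathcal U\le r_1+r_2=t$. Finally, the code has at least
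\[
n_2\binom{n_1}{t-1}(q-1)^{n-4-t}\ge\frac{V_q(n,t)}{e(q-1)^4}
\]
words when $n$ is large.\qed

\end{document}
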